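# Polynomially Many Evaluations per Agent Are Needed in Ill-Conditioned $N$-coalition Games of Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interference graphs are used to lower the computation cost of Nash equilibrium seeking in $N$-coalition games. Let $m$ be the number of agents, $\Delta$ the degree of the graph and $\kappa$ the condition number. For one coalition with convex local costs, $O(\Delta\ln(m\kappa))$ gradient evaluations per agent are known to suffice. This paper proves that no such guarantee follows from the usual hypothesis, monotonicity of the pseudo-gradient. For infinitely many $m$, we construct smooth, strongly monotone games with $\Delta$ and $\ln\kappa$ polylogarithmic in $m$ on which every randomized strategy needs, on average over the agents, $m^{1/400}$ evaluations per agent to reach constant accuracy. With bounded degree, $\exp(c\sqrt{\ln m})$ evaluations per agent are needed for some $c>0$. Both bounds hold for every partition into coalitions, even if communication is free and evaluations return derivatives of any fixed order.

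## I. INTRODUCTION

In an $N$-coalition game, the members of each coalition jointly minimize the sum of their costs while the coalitions compete [2]. Ye, Hu, Lewis and Xie [1] observed that an agent's cost often involves only a few actions. They recorded these dependences in an interference graph and used it to reduce the communication and computation of a seeking strategy. Their analysis covers games and social cost minimization together, and it requires no convexity of the individual costs. Related uses of sparsity appear in [3], [4].

These designs reduce the work done at each instant. How far sparsity can reduce the total work is a separate question. The iteration bounds for gradient methods are polynomial in the condition number, and those for cutting-plane methods are polynomial in the number of agents. One would like a sparse interference graph to remove both dependences.

For convex local costs and $N=1$, it does. Dong, Jiang, Lee, Padmanabhan and Ye [5] minimize a sum of convex functions, each involving a few variables, with logarithmically many gradient evaluations per summand. However, convexity of a sparse sum is weaker than convexity of its summands [6], and only the former is assumed in [1].

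Existing lower bounds do not decide whether this difference matters. Bounds based on sparse quadratic chains restrict the algorithm. They are extended to arbitrary algorithms by rotating the variables [7], [8], which destroys sparsity. Bounds for sums of nonconvex functions, such as [9], likewise restrict the algorithm or allow summands with many variables. Bounds on communication rounds [10] count a different resource. To our knowledge, no earlier lower bound for unrestricted algorithms exceeds a polynomial in $\Delta$ and $\ln(m\kappa)$ per agent at constant accuracy.

The main contributions are the following.

1. For infinitely many $m$, there are strongly monotone games with $\Delta\le(\ln m)^{12}$ and polylogarithmic $\ln\kappa$ that require $m^{1+1/400}$ local evaluations in total. With bounded degree, $m\exp(c\sqrt{\ln m})$ evaluations are required. No bound polynomial in $\Delta$ and $\ln(m\kappa)$ per agent is therefore possible.
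2. The bounds hold for every coalition structure. For $N=1$, the same social costs become solvable with polylogarithmically many evaluations per agent when they are divided differently among the agents. For singleton coalitions, the bounds hold even when every cost is convex in all actions.

Several ingredients come from earlier work. Random functions that cancel in a sum were used for privacy in [11]. Revealing a hidden chain one link at a time follows [7], [8]. The second part of Lemma 1 adapts the lossless condensers of [12], which build on [13], [14], to real vectors. The lists in the proof of Lemma 3 are modeled on closures in expander graphs [15].

## II. PROBLEM FORMULATION

Coalition $i\in\{1,\dots,N\}$ has $m_i$ agents, and $m=\sum_i m_i$. Agent $j$ of coalition $i$ controls $x_{ij}\in\mathbb R$ and has cost $f_{ij}(\mathbf x)$. Coalition $i$ minimizes $f_i=\sum_j f_{ij}$ over its own actions $\mathbf x_i$. The pseudo-gradient is $\mathcal P(\mathbf x)=(\partial f_i/\partial\mathbf x_i)_{i=1}^N$. Vector norms $|\cdot|$ are Euclidean.

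Let $\mathcal G$ be a graph on all $m$ agents, with maximum degree $\Delta\ge1$, and let $\kappa\ge1$.

**Assumption 1.** Each $f_{ij}$ is $C^\infty$ and depends only on the actions of that agent and its neighbors in $\mathcal G$. Moreover, $|\nabla f_{ij}(0)|\le\kappa$ and $\|\nabla^2f_{ij}(\mathbf x)\|\le\kappa$ for all $\mathbf x$.

**Assumption 2.** For all $\mathbf x,\mathbf y$, we have $(\mathbf x-\mathbf y)^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf y))\ge|\mathbf x-\mathbf y|^2$. The Nash equilibrium $\mathbf x^*$, which is the unique zero of $\mathcal P$, satisfies $|\mathbf x^*|\le1$.

**Definition 1.** An *evaluation* selects an agent and a point of $\mathbb R^m$. It returns the value of that agent's cost and its derivatives up to an arbitrary fixed order. A *strategy* knows $\mathcal G$, $\kappa$ and the coalitions, performs evaluations adaptively and possibly at random, and outputs $\hat{\mathbf x}$. It is *successful* if, on every game satisfying Assumptions 1–2, $|\hat{\mathbf x}-\mathbf x^*|\le1/20$ with probability at least $2/3$. Its *cost* is the worst-case total number of evaluations.

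**Remark 1.** Assumptions 1–2 are stronger than the smoothness and monotonicity assumptions of [1]. They also require sparse interference between coalitions. The strategy may be centralized, and its communication, memory and arithmetic are free. Each of these choices strengthens a lower bound.

## III. LOWER BOUNDS ON SPARSE INTERFERENCE GRAPHS

In this section, a random family of potential games is designed and analyzed. Two special coalition structures are then discussed.

### A. Design of the hard games

The equilibrium will be determined by a chain of hidden convex terms, called signals. Neighboring groups of agents add and subtract large random functions, called masks. The masks are arranged so that exposing the next signal takes evaluations throughout the network.

Write $[n]=\{1,\dots,n\}$. The symbols $\Pr_t$ and $\mathbb E_t$ refer to a uniform $t\in[g]$.

**Definition 2.** Linear maps $H_1,\dots,H_g:\mathbb R^D\to\mathbb R^d$ of norm at most $1/2$ are *$(Q,K,\theta)$-separating* if

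$$\sum_{u\in S'}\Pr_t\Big[\exists u'\in S:\ |u-u'|>\delta,\ |H_t(u-u')|\le\delta/K\Big]\le\theta|S| \tag{1}$$

for every $\delta>0$, every $S\subset\mathbb R^D$ with $|S|\le Q$, and every $S'\subseteq S$ whose points are pairwise more than $\delta$ apart.

Throughout, $s$ is a sufficiently large even integer. A quantity is *moderate* if it is at most $\exp(s^{O(1)})$. Given $b$ and $d$, put

$$r=b^s,\quad D=b(d+1),\quad J=\lceil8\ln r\rceil,\quad Q=r^5,\quad\theta=1/(32J).$$

**Lemma 1.** There are $(Q,K,\theta)$-separating maps with moderate $K\ge1$ in each of two regimes:

- (A) $b=2^{40}$, $d=1$ and $g=32JQD$.
- (B) $b=q/4$, $d=q^3$ and $g=q^{33}$, where $q$ is the power of two in $[s^3,2s^3)$.

*Proof:* See Section VI-B. □

Fix either regime. In both, $b$ divides $g$. Define

$$W=\sqrt r,\quad T=\lfloor W^{1/5}\rfloor,\quad M=g^s,\quad B=\lfloor M/5^s\rfloor,\quad m=sMD+W(2W+1),$$

$$\gamma=\frac1{6TW},\quad\tau=\frac\gamma{8T},\quad\eta=\frac1{4r},\quad\mu=\frac{\gamma^2}{10^4m},\quad\lambda=2KQ,\quad\rho_n=\frac{\tau}{5m^2}\lambda^{-(n-1)(J+1)}.$$

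The lower bound will be $TB$, corresponding to $T$ stages of $B$ evaluations each.

*1) The network.* Let $Y=\mathbb R^{d+1}$ and $U=Y^b=\mathbb R^D$. Let $\pi_c:U\to Y$ select the $c$th block, called a *slot*. The *weight* $w(y)$ of $y\in Y$ is its first coordinate. For $u\in U$, put

$$w(u)=\sum_{c}w(\pi_cu),\qquad \ell_tu=(w(u),H_tu)\in Y.$$

Thus $\ell_t$ preserves weight, and $\|\ell_t\|\le b$.

For $n\in[s]$, a *node* of level $n$ is a string

$$v=(t_1,\dots,t_{n-1};c_{n+1},\dots,c_s)\in[g]^{n-1}\times[b]^{s-n}.$$

There are $V_n=g^{n-1}b^{s-n}$ such nodes. For $n<s$, the $t$th *parent* of $v$ is $v^t=(t_1,\dots,t_{n-1},t;c_{n+2},\dots,c_s)$, and $v$ feeds slot $c(v)=c_{n+1}$ of each parent. Every slot above level 1 is fed exactly once.

A node of level $n$ consists of $M/V_n\ge g$ numbered *cells*, so each level has $M$ cells. A cell $\alpha$ is a group of $D$ agents with joint action $u_\alpha\in U$. A *wire* $\omega$ runs from a cell $\alpha$ to a cell $\alpha'$ and has two readings $y_\omega,y'_\omega$.

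- An *inner* wire joins consecutive cells of a node. Its readings are $y_\omega=u_\alpha$ and $y'_\omega=u_{\alpha'}$.
- An *outer* wire runs from cell $t$ of $v$ to cell $c(v)$ of $v^t$. Its readings are $y_\omega=\ell_tu_\alpha$ and $y'_\omega=\pi_{c(v)}u_{\alpha'}$.

At most two wires enter a cell, and at most two leave it.

The $r$ slots of level 1 are the *inputs*. Label them by the pairs $(a,a')\in[W]^2$. If slot $c$ of $v$ has label $(a,a')$, then cell $c$ of $v$, say $\alpha$, *carries* this input, and we write $e_{aa'}=w(\pi_cu_\alpha)$.

The remaining agents have actions $z_{a,j}$, for $a\in[W]$ and $0\le j\le2W$. Write $z_a=z_{a,0}$ and $z=(z_a)_{a\in[W]}$.

*2) Signals and masks.* Let $\sigma$ be the convolution of $y\mapsto y_+=\max\{y,0\}$ with a smooth even probability density supported in $[-1,1]$. Then $\sigma$ is convex and nondecreasing, equals $y_+$ for $|y|\ge1$, and satisfies $y_+\le\sigma(y)\le y_++1$. Put

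$$\psi(y)=\rho_1\sigma(y/\rho_1),\qquad\mathcal T=\{\tau+5j\rho_1:0\le j<m^2\}\subset[\tau,2\tau].$$

A *signal* at an input, with threshold $\tau'\in\mathcal T$, is the function $\psi(e_{aa'}-\tau')$ of the cell carrying that input.

Set $a_0=1$. Choose distinct $a_1,\dots,a_{2T}\in\{2,\dots,W\}$ uniformly, and choose independent uniform $\tau_1,\dots,\tau_{2T}\in\mathcal T$. Signal $l$ is placed at input $(a_{l-1},a_l)$ with threshold $\tau_l$.

Take a smooth tensor-product partition of unity on a cubic grid in $Y$, with supports of diameter $\rho_s$. Keep the members whose supports meet the ball of radius $4b$ about $0$. The dictionary $\mathcal D$ consists of these members and their products with each coordinate. The dictionary $\mathcal D'$ on $U$ consists of all functions

$$\varphi\circ\ell_t,\quad\varphi\circ\pi_c,\quad\psi(w(\pi_c\,\cdot)-\tau')\qquad(\varphi\in\mathcal D,\ t\in[g],\ c\in[b],\ \tau'\in\mathcal T).$$

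Both dictionaries have moderate size. Their members have moderate values at $0$ and moderate global bounds on derivatives of orders one to three.

The *mask* $h_\omega$ is a linear combination of $\mathcal D$ for an outer wire and of $\mathcal D'$ for an inner wire. Let $\xi$ be the vector of all mask coefficients. Define

$$E_\alpha(u_\alpha)=(\text{signal of }\alpha\text{, if any})+\sum_{\omega\text{ enters }\alpha}h_\omega(y'_\omega)-\sum_{\omega\text{ leaves }\alpha}h_\omega(y_\omega).$$

*3) The costs.* Let

$$\Gamma(u)=|u|^2+\sum_c\sigma\big(15-8w(\pi_cu)/\eta\big),\quad\chi=1-\sigma'(2\Gamma-13),\quad\Omega=\{\Gamma\le7\}.$$

The cutoff $\chi$ equals $1$ where $\Gamma\le6$ and vanishes outside $\Omega$. Also,

$$u\in\Omega\ \Longrightarrow\ |u|\le3\ \text{ and }\ w(\pi_cu)\ge\eta\ \text{ for all }c. \tag{2}$$

For a parameter $\Lambda$, define the potential

$$\begin{aligned}f={}&\sum_\alpha\chi(u_\alpha)E_\alpha(u_\alpha)+\mu|\mathbf x|^2+\tfrac12|z|^2+\psi(\gamma-z_1)\\&+\sum_{a,a'}\psi(z_{a,a'}-z_{a',W+a}-e_{aa'})+\Lambda\sum_a\sum_{j=1}^{2W}(z_{a,j}-z_{a,j-1})^2\\&+\Lambda\sum_\alpha\sigma(\Gamma(u_\alpha)-5)+\Lambda\sum_\omega\Big(|y_\omega-y'_\omega|^2+\sigma\big(\Lambda|y_\omega-y'_\omega|^2+|y_\omega|^2-5\big)\Big).\end{aligned} \tag{3}$$

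Call each summand an *element*, splitting $\mu|\mathbf x|^2$ and $|z|^2/2$ by coordinates. The *support* of a cell element is its cell, that of a wire element is its two cells, and that of any other element is its set of variables. Only the elements $\chi E_\alpha$ are unknown to the strategy.

Let $\mathcal G$ join any two agents in a common support. Then $\Delta\le5D+2$.

Now take any partition into coalitions. For every element and every coalition meeting its support, add the element to the cost of one fixed member in that support. Then $f-f_i$ does not depend on $\mathbf x_i$, so $\mathcal P=\nabla f$. Each agent holds at most one unknown element.

### B. Complexity analysis

The first lemma shows that the masks preserve convexity and barely move the minimizing $z$. Define $z^\circ$ by $z^\circ_{a_l}=\gamma-\tau_1-\dots-\tau_l$ for $0\le l\le2T$, with all other entries zero. Its nonzero entries lie in $[\gamma/2,\gamma]$.

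**Lemma 2.** For every moderate bound on $|\xi|$, there is a moderate $\Lambda$ such that the following holds whenever $\xi$ obeys that bound. The function $f$ is $\mu$-strongly convex and is a sum of convex functions on the supports above. Its minimizer satisfies

$$|\mathbf x^*|^2\le3m,\qquad|z^*-z^\circ|\le\gamma/40.$$

*Proof:* See Section VI-C. □

A *query* is a pair $(\alpha,u)$ at which $\chi E_\alpha$ is evaluated. It *touches* $\tau'\in\mathcal T$ if $|w(\pi_cu)-\tau'|\le2\rho_1$ for some $c$. A query touches at most $b$ thresholds.

A signal is *$R$-concealed* from a set of queries if some $\xi$ with $|\xi|\le R$ has the following effect. With these masks and this signal alone, $\chi E_\alpha$ vanishes near $u$ for every query $(\alpha,u)$ in the set.

**Lemma 3.** There is a moderate $R$ with the following property. Fix $k\in[T]$ and any $(k-1)B$ old queries. Call an input *safe* if, for every choice of $B$ new queries, each signal at that input whose threshold no query touches is $R$-concealed from all $kB$ queries. Then at most $4b(k-1)/\tau$ inputs are unsafe.

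*Proof:* See Section VI-D. □

The new queries in Lemma 3 may be chosen with knowledge of the input. This allows the lemma to be applied at every stage of the chain.

**Theorem 1.** There are absolute constants $c,C>0$ such that each of the following holds for infinitely many $m$, with $\kappa=\exp((\ln m)^C)$.

1. There is a graph $\mathcal G$ with $\Delta\le(\ln m)^{12}$ such that, for every partition into coalitions, every successful strategy has cost at least $m^{1+1/400}$.
2. There is a graph $\mathcal G$ with $\Delta\le C$ such that, for every partition into coalitions, every successful strategy has cost at least $m\exp(c\sqrt{\ln m})$.

*Proof:* See Section VI-E. □

*Case I ($N=1$):* The game is a social cost minimization problem. Its difficulty depends on how the social cost is divided.

**Corollary 1.** Let $N=1$. Each social cost used to prove Theorem 1 can be divided into convex local costs satisfying Assumptions 1–2 on the same graph. With evaluations of these convex costs, $O(m\Delta\ln(m\kappa))$ evaluations achieve accuracy $1/20$.

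*Case II ($m_i=1$ for all $i$):* The game is an ordinary noncooperative graphical game. Here convexity of the local costs does not help.

**Corollary 2.** For singleton coalitions, Theorem 1 remains true, with a larger $C$, if success is required only when every $f_{i1}$ is convex in the whole profile $\mathbf x$.

*Proof:* See Section VI-F for both corollaries. □

**Remark 2.** Some ill-conditioning is necessary. Since $\mathcal P$ is $(\Delta+1)\kappa$-Lipschitz, gradient play succeeds with $O(\Delta^2\kappa^2)$ evaluations per agent. Theorem 1 excludes a polylogarithmic dependence on $m$ and $\kappa$ together. It concerns particular graphs, and its constants have not been optimized.

## IV. EXAMPLES

The following analytical examples explain the form of the construction.

**Example 1 (Quadratic games).** If all costs are quadratic, $\Delta+2$ gradient evaluations per agent determine $\mathcal P$ exactly, whatever $\kappa$ is. No sparse quadratic game can therefore prove Theorem 1.

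**Example 2 (Several masks are needed).** Suppose an agent holds $G(e_1)-h(e_1+e_2)$. The difference of its two partial derivatives is $G'(e_1)$, so the mask hides nothing.

Suppose instead that it holds $G(e_1)-h_1(e_1+e_2)-h_2(e_1+2e_2)$. Let $G$ be affine near the queried values, and let both linear forms be injective on the finite query set. Then suitable $h_1,h_2$ cancel $G$ near every query. A strategy can defeat two fixed forms by choosing colliding queries. Inequality (1) limits such collisions for most members of a larger family.

**Example 3 (Uncovering the chain).** Suppose $a_{l-1}$ is known. Set $e_{a_{l-1}a'}=3\tau$ for all $a'$, and set the other input weights to $2\eta$. Set the other input coordinates to zero, and propagate these values so that the readings of every wire agree. The masks then cancel in $\sum_\alpha\chi E_\alpha$. The gradient of this sum with respect to $e$ reveals $a_l$, and its value reveals $\tau_l$.

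Thus $2T$ sweeps of the network identify all the signals. The proof of Theorem 1 shows that this count can be reduced by at most a factor $O(s5^s)$.

## V. CONCLUSION

Strong monotonicity and sparse interference do not guarantee a polylogarithmic number of evaluations per agent, for any coalition structure. In social cost minimization, dropping convexity of the local costs can raise this number from polylogarithmic to polynomial while the social cost and the graph stay the same. It remains open whether a polynomial bound holds at bounded degree or with polynomial $\kappa$, and what the best exponent is.

## VI. APPENDIX

### A. Preliminaries

Let $\mathbb B(u,\rho)$ denote a closed ball.

Suppose that $\sum_{j=1}^Dv_jy^{j-1}$ has modulus at most $\epsilon$ at $D$ distinct points of $\{1/n,\dots,1\}$. Each Lagrange basis polynomial for these points has coefficient $\ell_1$-norm at most $(2n)^{D-1}$. Hence

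$$|v|\le(2n)^D\epsilon. \tag{4}$$

**Lemma 4.** Let $\xi\sim\mathcal N(0,\nu^2I)$. A deterministic algorithm makes a fixed number of adaptive queries. Each query determines a matrix $A$ and vectors $o,o'$. The answer is $A\xi+o$ in experiment I and $A\xi+o+o'$ in experiment II. Call a sequence of queries *explainable* if one vector $h$ with $|h|\le R$ satisfies $Ah=o'$ for all of them. Then the total variation distance between the transcripts is at most

$$\Pr\nolimits_{\rm I}[\text{the queries are not explainable}]+R/(2\nu).$$

*Proof:* Stop just before answering the first query that makes the sequence unexplainable. Let $F_j$ be the span of the rows of the first $j$ matrices. Let $h_j\in F_j$ be the least-norm solution of the first $j$ equations, with $h_0=0$. The projection of $h_j$ onto $F_{j-1}$ is $h_{j-1}$, so the increments are orthogonal.

The first $j$ answers determine, and are determined by, the projection onto $F_j$ of $\xi$ in experiment I and of $\xi+h_j$ in experiment II. Given the past, the new component is Gaussian with covariance $\nu^2I$ on $F_j\cap F_{j-1}^\perp$. Its mean is $0$ or $h_j-h_{j-1}$, respectively.

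By the chain rule, the relative entropy of the stopped transcripts is at most $R^2/(2\nu^2)$. By Pinsker's inequality, they can be coupled to differ with probability at most $R/(2\nu)$. When they agree and no stop occurs, the full transcripts agree. □

### B. Proof of Lemma 1

*Regime (A).* Let $H_tu=(2D)^{-1}\sum_ju_j(t/g)^{j-1}$ and $K=2D(2g)^D$. By (4), if $|v|>\delta$, fewer than $D$ indices satisfy $|H_tv|\le\delta/K$. Each probability in (1) is thus at most $QD/g=\theta$.

*Regime (B).* Let $2^l=q^4$. Identify the *positions* $p\in\{0,1\}^l$ with the points of $\{1/q^4,\dots,1\}$, and put $\phi_p(u)=\sum_ju_jp^{j-1}$. Note that $D\le q^4/2$.

A word in $[8]^l$ agrees in more than $l/2$ places with at most $2^l8^{l/2}$ words. Since $8^l/(2^l8^{l/2})=q^2$, we can greedily choose $q$ words $c_1,\dots,c_q$ with pairwise agreement at most $l/2$. For a seed $y\in\{0,1\}^{l\times8}$, let $p_i(y)=(y_{j,c_i(j)})_{j=1}^l$.

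An index is a pair $t=(i,y)$, so there are $q2^{8l}=g$ indices. Let $\mathcal Y_t$ be the set of seeds agreeing with $y$ outside the $l$ entries read by $p_i$. The map $p_i$ is a bijection from $\mathcal Y_t$ onto the positions. In contrast, the set

$$\{p_{i'}(y'):i'<i,\ y'\in\mathcal Y_t\}$$

has at most $q2^{l/2}=d$ positions. Let $H_tu$ list $\phi_p(u)/(2q^4)$ over this set, padded with zeros. Then $\|H_t\|\le1/2$. Put $K=8Qq^8(2q^4)^D$.

Fix $S,S',\delta$, and let $\epsilon=\delta/(2q^4)^D$. Partition $\mathbb R$ into intervals of length $\epsilon$. Choose the offset so that every $\phi_p(u)$ with $u\in S$ is more than $\epsilon/(4Qq^4)$ from all endpoints. This excludes at most half of the offsets. Let $I_p(u)$ be the interval containing $\phi_p(u)$.

For each $t$, group the points of $S$ into classes according to their intervals at the positions listed by $H_t$. If $|H_t(u-u')|\le\delta/K$, then $u$ and $u'$ are in the same class.

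Let $u$ be uniform on $S$. For each $(i,y)$, predict $I_{p_i(y)}(u)$ by its most likely value given $(I_{p_{i'}(y)}(u))_{i'<i}$. The error probability is at most the conditional entropy in nats. For fixed $y$, these entropies sum over $i$ to at most $\ln Q$. The average error probability is therefore at most $(\ln Q)/q$.

Call $u$ *bad* for $t=(i,y)$ if the prediction for $(i,y')$ is wrong for more than a quarter of the seeds $y'\in\mathcal Y_t$. By Markov's inequality, the expected number of bad points is at most $4|S|(\ln Q)/q$.

Two points in the same class receive the same predictions. If neither is bad, their intervals agree at no fewer than half of all positions. By (4), they are then within $\delta$ of each other.

A class thus contains at most one point of $S'$ that is not bad. If this point is counted in (1), the class also contains a bad point. Hence the left side of (1) is at most $8|S|(\ln Q)/q$. This is at most $\theta|S|$, because $q\ge s^3$ and $J\ln Q=O(s^2\ln^2s)$. □

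### C. Proof of Lemma 2

Choose a moderate $A\ge1$ bounding the first three derivatives of every mask and the Hessian of every $(1-\chi)E_\alpha$. Put $\Lambda=(8Amb^2/\mu)^2$.

Write $\chi E_\alpha=E_\alpha-(1-\chi)E_\alpha$. The first sum and the last line of (3) regroup into the signals and the terms

$$C_\alpha=\Lambda\sigma(\Gamma-5)-(1-\chi)E_\alpha,$$

$$C_\omega=h_\omega(y')-h_\omega(y)+\Lambda|y-y'|^2+\Lambda\sigma(\Lambda|y-y'|^2+|y|^2-5).$$

*Convexity.* Where $\Gamma<6$, the term $C_\alpha$ equals the convex function $\Lambda\sigma(\Gamma-5)$. Where $\Gamma\ge6$, its Hessian is at least $(2\Lambda-A)I$. So $C_\alpha$ is convex. It vanishes on the nonempty open set $\{\Gamma<4\}$, and hence $C_\alpha\ge0$.

In a direction $(p,p+p')$ of $(y,y')$, the second derivative of $h_\omega(y')-h_\omega(y)$ is at least

$$-A\min\{2,|y-y'|\}|p|^2-2A|p||p'|-A|p'|^2.$$

The other terms of $C_\omega$ contribute at least $2\Lambda|p'|^2+2\Lambda\sigma'|p|^2$, with $\sigma'$ evaluated at the displayed argument. The total is at least

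$$\big(2\Lambda\sigma'-A\min\{2,|y-y'|\}-A^2/\Lambda\big)|p|^2.$$

If $\Lambda|y-y'|^2\ge6$, then $\sigma'=1$ and this is nonnegative. Otherwise it is at least $-4A\Lambda^{-1/2}|p|^2$.

Since $\|\ell_t\|\le b$, it follows that $C_\omega+\frac\mu4|u_\alpha|^2$ is convex when $\omega$ leaves $\alpha$. These additions use at most half of $\mu|\mathbf x|^2$. All other terms are convex, which proves both convexity claims.

*Location of the minimizer.* Define

$$F(z)=\tfrac12|z|^2+(\gamma-z_1)_++\sum_{l=1}^{2T}(z_{a_{l-1}}-z_{a_l}-\tau_l)_+.$$

The multipliers $\sum_{j\ge l}z^\circ_{a_j}\in[0,1]$, for $0\le l\le2T$, show that $0\in\partial F(z^\circ)$. Thus

$$F(z)\ge\tfrac12|z^\circ|^2+\tfrac12|z-z^\circ|^2.$$

There are at most $m$ wires, and each satisfies $C_\omega\ge-A^2/(4\Lambda)$. Replacing the copies $z_{a,j}$ by $z_a$ changes the sum over $(a,a')$ in (3) by at most $2W\sum_{a,j}|z_{a,j}-z_{a,j-1}|$. After the copy penalties are included, the loss is at most $2r^2/\Lambda$. Using $\psi(y)\ge y_+$ and $y_++y'_+\ge(y+y')_+$, we obtain

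$$f(\mathbf x)\ge F(z)+\mu|\mathbf x|^2-m\mu. \tag{5}$$

Construct a comparison profile $\mathbf x^\circ$. Set every $z_{a,j}=z_a^\circ$. Give input $(a,a')$ the value $(\max\{z^\circ_a-z^\circ_{a'},2\eta\},0)\in Y$. Propagate these values so that the readings of every wire agree.

The total input weight is at most $(2T+1)W\gamma+2\eta r\le1$. Since $\|H_t\|\le1/2$, induction on the level gives $|y|\le2w(y)\le2$ for every slot value and every cell value. Every slot has weight at least $2\eta$. Consequently all $C_\alpha$ and $C_\omega$ vanish, and $|\mathbf x^\circ|^2\le m$.

Since $2\eta\le\tau$, every remaining occurrence of $\psi$ has a nonpositive argument. There are at most $m$ of them, and each is at most $\rho_1\le\mu$. Hence $f(\mathbf x^\circ)\le\frac12|z^\circ|^2+2m\mu$. Comparison with (5) gives

$$\tfrac12|z^*-z^\circ|^2+\mu|\mathbf x^*|^2\le3m\mu,$$

which implies both estimates. □

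### D. Proof of Lemma 3

Independently at each node, *designate* a uniformly random cell. This randomness is used only in the proof. For a finite set $S$, let $w(S)$ be the sum of the weights of its points. At a node of level $n$, write $\delta_p=\rho_n\lambda^{-p}$, so that $\delta_{J+1}=\rho_{n+1}$.

*Step 1: Lists determined by the old queries.* At level $s$, let $L_v$ be the set of old query points in $\Omega$ at the designated cell. If that cell has more than $r^2$ old queries, put $L_v=\emptyset$ instead.

For a lower node, put $L_v^t=\pi_{c(v)}(L_{v^t})$. Starting from the empty set, build $\bar L_v$ by appending points $u\in\Omega$ for as long as some $u$ and some $p\in[J]$ satisfy

$$\operatorname{dist}(u,\bar L_v)>\delta_p,\qquad\Pr_t\Big[\operatorname{dist}\big(\ell_tu,\ L_v^t\cup\ell_t\bar L_v\big)\le\frac{\delta_p}{2K}\Big]\ge\frac12. \tag{6}$$

Label each appended point with the least such $p$. Let $L_v$ be the points with label 1. An appended point more than $\delta_1$ from all its predecessors has label 1. Every point of $\bar L_v$ is therefore within $|\bar L_v|\delta_1$ of $L_v$.

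We claim that

$$|\bar L_v|<Q,\qquad w(L_v)\le5\bar w,\quad\text{where }\bar w=\mathbb E_tw(L_v^t). \tag{7}$$

By (2) and downward induction, $\bar w\le3br^25^{s-1}\le r^3$.

Consider an initial part $S$ of the construction with $|S|\le Q$. Let $S_p$ be its points with label $p$. These are pairwise more than $\delta_p$ apart. For $u\in S_p$, each index $t$ counted in (6) is of one of two types.

- There is a *collision*: some $u'\in S$ has $|u-u'|>\delta_p$ and $|\ell_t(u-u')|\le\delta_p/K$.
- There is no collision, and $\ell_tu$ is within $\delta_p/(2K)$ of a point of $L_v^t$.

For fixed $t$, distinct points $u$ of the second type use distinct points of $L_v^t$. In either type the partner has weight at least $w(u)/2$, because $\ell_t$ preserves weight and $\delta_p\le\eta/2$.

For $y>0$, let a superscript $y$ denote the points of weight greater than $y$. Applying (1) to $S_p^y\subseteq S^{y/2}$ gives

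$$\tfrac12|S_p^y|\le\theta|S^{y/2}|+\mathbb E_t|(L_v^t)^{y/2}|.$$

Integrating over $y$ yields $w(S_p)\le4\theta w(S)+4\bar w$. Summing over $p$ gives $w(S)\le8J\bar w$, and hence $w(S_1)\le5\bar w$. Also $|S|\le w(S)/\eta\le32Jr^4<Q$. The construction thus stops before reaching $Q$ points, which proves (7).

*Step 2: Few inputs are hit.* Let $\Phi_n=g^{1-n}\sum_vw(L_v)$, with the sum over level $n$. Every slot above level 1 is fed once, so (7) gives $\Phi_n\le5\Phi_{n+1}$. A given cell of level $s$ is designated with probability $g^{s-1}/M$. Therefore

$$\mathbb E\Phi_1\le5^{s-1}\cdot3b(k-1)B/M\le b(k-1).$$

Call slot $c$ of a level-1 node $v$ *hit* if some $u\in L_v$ has $w(\pi_cu)\ge\tau/2$. At most $2\Phi_1/\tau$ inputs are hit. So at most $4b(k-1)/\tau$ inputs are hit with probability at least $1/2$.

We show that every other input is safe. Fix such an input, at node $v_0$, and fix any $B$ new queries.

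*Step 3: Good nodes.* A node is *spoiled* if its designated cell has more than $r^2$ queries in total. A node of level $s$ is also spoiled if that cell has any new query. A node is *good* if it is not spoiled and, when below level $s$, has at least $3g/4$ good parents.

If $v_0$ is not good, a uniformly random upward path from it meets a spoiled node with probability at least $4^{1-s}$. Such a path visits a given node of level $n$ with probability at most $g^{1-n}$. Averaging over designations and using Markov's inequality, it meets a spoiled node with probability at most

$$\frac BM+\sum_{n=1}^sg^{1-n}\frac{V_n}{M}\frac{TB}{r^2}\le\frac BM\Big(1+\frac{sT}r\Big)\le\frac2{5^s}.$$

So $v_0$ fails to be good with probability less than $1/2$. We can therefore fix a designation for which $v_0$ is good and the input is not hit.

*Step 4: Passing a function through a good node.* Let $X_v$ be the set of all query points in $\Omega$ at the designated cell of $v$. A function $G$ on $U$ is *admissible* at a node $v$ of level $n$ if

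- it is affine on $\mathbb B(u,\rho_n)$ for each $u\in X_v$, and
- it vanishes on $\mathbb B(u,\rho_n)$ for each $u\in L_v$.

Let $v$ be good, let $n<s$, and let $G$ be admissible at $v$. We construct $h_t\in\operatorname{span}\mathcal D$, zero unless $v^t$ is good, such that

$$G-\sum_th_t\circ\ell_t\ \text{ vanishes near }X_v,\qquad h_t\circ\pi_{c(v)}\ \text{ is admissible at }v^t. \tag{8}$$

First we build sets $X_v=X^J\supseteq\dots\supseteq X^0$. Call $u\in X^p$ *crowded* if another point of $X^p$ is within $\delta_p$ of it. Call it *clear* if it is not crowded and, for at least $7g/8$ indices $t$,

$$|\ell_t(u-u')|>\delta_p/K\quad\text{for all }u'\in X^p\setminus\{u\}.$$

By (1), at most $8\theta|X^p|\le|X^p|/4$ points are neither crowded nor clear. Keep these in $X^{p-1}$.

Also keep at most half of the crowded points, so that each crowded point is within $\delta_p$ of a kept one. To do so, join crowded points at distance at most $\delta_p$, two-color a spanning forest, and keep the smaller color class. Then $|X^{p-1}|\le\frac34|X^p|$. Since $|X_v|\le r^2$, we get $X^0=\emptyset$.

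Starting from $G_0=G$, we now construct $G_1,\dots,G_J$ with the following invariant:

> $G_p$ is affine on $\mathbb B(u,2\delta_{p+1})$ for $u\in X_v$, and vanishes on this ball for $u\in X^p\cup\bar L_v$.

The invariant holds for $p=0$ because $(Q+2)\delta_1\le\rho_n$.

At step $p$, let $Z$ be the points of $X^p$ more than $\delta_p$ from $X^{p-1}\cup\bar L_v$. Around every other point of $X^p\cup\bar L_v$, the function $G_{p-1}$ already vanishes on a ball of radius $\delta_p$.

Each $u\in Z$ is clear. It also fails the second condition in (6), since the construction of $\bar L_v$ has stopped. Let $I_u$ be the indices $t$ for which $v^t$ is good and

$$\operatorname{dist}\Big(\ell_tu,\ L_v^t\cup\ell_t\big(\bar L_v\cup(X^p\setminus\{u\})\big)\Big)>\frac{\delta_p}{2K}. \tag{9}$$

Then $|I_u|>g(1/2-1/4-1/8)=g/8$.

For a unit vector $y$, apply (1) with $S=S'=\{0,y\}$ and $\delta=1/2$. It shows that some $t\in I_u$ has $|\ell_ty|>1/(2K)$. The stacked map $(\ell_t)_{t\in I_u}$ thus has a left inverse of norm at most $2K$. We can therefore write the affine piece of $G_{p-1}$ at $u$ as

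$$\sum_{t\in I_u}A_{u,t}\circ\ell_t,$$

where the $A_{u,t}$ are affine and their coefficients exceed those of the piece by at most a moderate factor.

We next localize $A_{u,t}$. Consider the distances from $\ell_tu$ to the at most $2r^2$ points of $\ell_tX_v\cup\pi_{c(v)}X_{v^t}$. Choose

$$\varrho\in[\delta_p/(16K),\ \delta_p/(8K)]$$

differing from each of these distances by more than $4b\delta_{p+1}$. This is possible because $16br^2\delta_{p+1}<\delta_p/(16K)$.

Let $\beta_{u,t}$ be the sum of the partition functions whose supports meet $\mathbb B(\ell_tu,\varrho)$. It equals 1 on that ball and vanishes beyond radius $\varrho+\rho_s\le\delta_p/(4K)$. Since $\rho_s\le\delta_{p+1}$, it is identically 0 or identically 1 on the ball of radius $2b\delta_{p+1}$ about each point just considered. Put

$$G_p=G_{p-1}-\sum_{u\in Z}\sum_{t\in I_u}(\beta_{u,t}A_{u,t})\circ\ell_t.$$

Every subtracted term is affine on the required balls. On $\mathbb B(u',2\delta_{p+1})$ with $u'\in X^p\cup\bar L_v$, all terms with $u\ne u'$ vanish by (9). If $u'\in Z$, its own terms cancel $G_{p-1}$ there. This proves the invariant.

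Let $h_t$ be the sum of the functions $\beta_{u,t}A_{u,t}$ over all steps. The first part of (8) is the invariant for $p=J$. The second follows from (9), the choice of $\varrho$, and $\rho_{n+1}\le\delta_{p+1}$.

*Step 5: Concealing the signal.* Take a signal at the chosen input with an untouched threshold. It is affine on the required balls because the threshold is untouched. It vanishes on the required balls because the input is not hit. So it is admissible at $v_0$.

Apply (8) at $v_0$, then at its good parents, and so on, using the $h_t$ as outer masks. Each node receives a function from at most one child. At a good node of level $s$ we have $X_v=L_v$, so the function received there vanishes near $X_v$.

Consequently, at every node $v$, the sum of the functions $E_\alpha$ over its cells vanishes near $X_v$. Each of these functions lies in $\operatorname{span}\mathcal D'$. Choose the inner masks as signed partial sums along the path of cells, so that the designated cell receives the whole sum and every other cell receives zero. Since $\chi$ vanishes outside the closed set $\Omega$, each $\chi E_\alpha$ now vanishes near all its queries.

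Each of the at most $sJ$ successive steps enlarges the coefficients of the affine pieces by a moderate factor. The dictionaries and the number of wires are moderate. Hence $|\xi|$ has a moderate bound $R$ that does not depend on the queries. □

### E. Proof of Theorem 1

*The distribution of games.* Take $\xi\sim\mathcal N(0,\nu^2I)$ with $\nu=RW$, independently of the signals. With probability at least $0.99$, $|\xi|\le10\nu\sqrt{\dim\xi}$. Choose $\Lambda$ from Lemma 2 for this bound.

Measure each $z_a$ in units of $2\gamma\sqrt T$ and every other action in units of $3\sqrt m$. Divide all costs by $4\mu\gamma^2T$. On the event above, the potential becomes 1-strongly convex, and the squared norm of its minimizer is at most $1/2+1/3+o(1)$.

All local gradients at zero and all Hessians have moderate bounds. For the penalties in (3), this uses that $\sigma'$ is bounded and $\sigma''$ has compact support. Since $\ln m\ge s$, Assumptions 1–2 hold with $\kappa=\exp((\ln m)^C)$ for a suitable $C$.

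Suppose a successful strategy has cost at most $TB$. Each evaluation can be simulated by one query. Fixing the random choices, we obtain a deterministic strategy with exactly $TB$ queries that, with probability at least $0.66$, faces a game obeying the bound on $\xi$ and answers accurately. Its behavior on other answers may be defined arbitrarily.

*Comparison of transcripts.* Let $\mathsf P_j^k$ be the joint law of all the $a_l,\tau_l$ and the first $kB$ queries and answers, when only signals $1,\dots,j$ are present. For $k\in[T]$ and $k\le j\le2T$, let $\operatorname{tv}(k,j)$ be the total variation distance between $\mathsf P_{k-1}^k$ and $\mathsf P_j^k$. Put $\operatorname{tv}(0,0)=0$. We claim that

$$\operatorname{tv}(k,j)\le\operatorname{tv}(k-1,k-1)+(j-k+1)\epsilon_0,\qquad\epsilon_0=400bT^3/W. \tag{10}$$

Work under $\mathsf P_{k-1}^k$, and call the first $(k-1)B$ queries old. For $l\ge k$, the transcript is independent of $\tau_l$. This threshold is therefore touched with probability at most $bTB/m^2\le1/W$.

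Next consider the event that one of the inputs of signals $k,\dots,j$ is unsafe. It is a projection of a Borel set, hence universally measurable. By Lemma 3, it is empty for $k=1$.

For $k\ge2$, the event depends only on the chain and the old queries. Its probability thus exceeds its probability under $\mathsf P_{k-2}^{k-1}$ by at most $\operatorname{tv}(k-1,k-1)$. Under the latter law, condition on the transcript and on $a_1,\dots,a_{k-2}$. Each pair $(a_{l-1},a_l)$ with $l\ge k$ is then uniform on at least $W^2/2$ inputs. By Lemma 3, it is unsafe with probability at most

$$8bT/(\tau W^2)=384bT^3/W.$$

If all these inputs are safe and their thresholds untouched, add their concealing vectors. The negative of the sum explains the queries in the sense of Lemma 4, and its norm is at most $(j-k+1)R$. Applying Lemma 4 conditionally on all the $a_l,\tau_l$ proves (10).

Iterating (10) gives

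$$\operatorname{tv}(T,2T)\le2T\epsilon_0=O(bW^{-1/5})=o(1). \tag{11}$$

*The output.* In the original units, an accurate output satisfies

$$|\hat z-z^\circ|\le\gamma\sqrt T/10+\gamma/40\le\gamma\sqrt T/8.$$

At most $T/4$ entries then have error at least $\gamma/4$. So the set $\{a:\hat z_a\ge\gamma/4\}$ has at most $3T$ members and contains one of $a_{T+1},\dots,a_{2T}$. This event has probability at least $0.66$ under $\mathsf P_{2T}^T$.

Under $\mathsf P_{T-1}^T$, the output is independent of these indices given $a_1,\dots,a_{T-1}$. The same event then has probability at most $3T^2/(W-T)=o(1)$. This contradicts (11).

Every successful strategy therefore has cost greater than $TB$. Since $m\le2sMD$,

$$\frac{TB}m\ge\frac{r^{1/10}}{8sD\,5^s}. \tag{12}$$

In regime (B), $m=q^{(33+o(1))s}$, and the right side of (12) is $q^{(1/10-o(1))s}\ge m^{1/400}$. Moreover, $\Delta=O(s^{12})$ and $\ln m=\Theta(s\ln s)$, so $\Delta\le(\ln m)^{12}$.

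In regime (A), $\Delta$ is bounded and $\ln m=O(s^2)$. The right side of (12) is at least $3^s$ for large $s$. This proves both statements. □

### F. Proofs of Corollaries 1 and 2

For Corollary 1, assign each convex term from Section VI-C to one agent in its support. The moderate derivative bounds still hold, so Assumptions 1–2 hold once $C$ is large enough.

We use Theorem 1.2 of [5]. Consider a sum of convex $L$-Lipschitz functions of $d_j$ variables each, with $\bar d=\sum_jd_j$ and a minimizer within distance 1 of the starting point. That theorem finds a point with objective error at most $\epsilon L$ using $O(\bar d\ln(\bar d/\epsilon))$ subgradient evaluations of individual summands.

To obtain globally Lipschitz costs, regard a local cost $\phi$ as a function of its own variables, and normalize it so that $\phi(0)=0$. Define

$$\tilde\phi(x)=\min_{t\ge\max\{1,|x|/2\}}t\big(\phi(x/t)+12\kappa\big)-12\kappa.$$

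This is a partial minimum of a perspective function, so it is convex. The derivative in $t$ lies in $[0,24\kappa]$, so the minimum occurs at the lower endpoint. Thus $\tilde\phi$ is $15\kappa$-Lipschitz, equals $\phi$ for $|x|\le2$, and is evaluated with one evaluation of $\phi$.

The modified sum equals the social cost on $\mathbb B(\mathbf x^*,1)$. By convexity and Assumption 2, objective error at most $1/800$ implies distance at most $1/20$. Since $\bar d\le m(\Delta+1)$, Corollary 1 follows.

For Corollary 2, each singleton holds every element involving its action. Its second derivative in that action is therefore at least 1. Add to its cost $\kappa^2$ times the sum of the squares of its neighbors' actions. In a direction with own component $p$ and neighbor components $p'$, the second derivative is at least

$$p^2-2\kappa|p||p'|+(2\kappa^2-\kappa)|p'|^2\ge0.$$

The added terms are known to the strategy, leave $\mathcal P$ and $\mathcal G$ unchanged, and replace $\kappa$ by at most $3\kappa^2$. □

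## REFERENCES

[1] M. Ye, G. Hu, F. L. Lewis and L. Xie, "A unified strategy for solution seeking in graphical $N$-coalition noncooperative games," arXiv:1708.02394.

[2] M. Ye, G. Hu and F. L. Lewis, "Nash equilibrium seeking for $N$-coalition noncooperative games," *Automatica*, vol. 95, 2018.

[3] F. Salehisadaghiani and L. Pavel, "Distributed Nash equilibrium seeking in networked graphical games," *Automatica*, vol. 87, 2018.

[4] M. Bianchi and S. Grammatico, "The END: Estimation Network Design for efficient distributed equilibrium seeking," arXiv:2208.11377.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811.

[6] A. Griewank and Ph. L. Toint, "On the existence of convex decompositions of partially separable functions," *Mathematical Programming*, vol. 28, 1984.

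[7] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[8] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003.

[9] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," arXiv:1901.11224.

[10] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

[11] S. Gade and N. H. Vaidya, "Private learning on networks," arXiv preprint, 2016.

[12] A. Ta-Shma, C. Umans and D. Zuckerman, "Lossless condensers, unbalanced expanders, and extractors," *Combinatorica*, vol. 27, 2007.

[13] N. Nisan and A. Wigderson, "Hardness vs randomness," *Journal of Computer and System Sciences*, vol. 49, 1994.

[14] L. Trevisan, "Extractors and pseudorandom generators," *Journal of the ACM*, vol. 48, 2001.

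[15] M. Alekhnovich and A. A. Razborov, "Lower bounds for polynomial calculus: non-binomial case," *Proc. IEEE FOCS*, 2001.
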